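\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{latexsym}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\xent}{\operatorname{XE}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\expe}{{\mathbb E}}
\newcommand{\idperm}{{\rm id}}
\newcommand{\tO}{\tilde O}
\newcommand{\qbar}{\bar{\mathbf Q}}
\newcommand{\qbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\proofend}{\hfill$\Box$\medskip}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{example}{Example}

\title{The Crossentropy of Generalized Mallows and Recursive Inversion Models in Nearly Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

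\begin{abstract}
The Generalized Mallows Model (GMM) and the Recursive Inversion Model (RIM) are exponential families over the permutations of $n$ items. Meil\u{a} (2025) computed the crossentropy of two GMMs by a recursion with order $n^5$ states, and asked whether this quantity is also tractable for the item-indexed model GMM$^v$ and for RIMs. This paper shows that the crossentropy and the Kullback-Leibler divergence between any two models from these families can be computed within $\epsilon$ by a deterministic algorithm that uses $n^2$ arithmetic operations, up to factors polylogarithmic in $n$, $1/\epsilon$ and the size of the natural parameters. The two models may have different types, central permutations and trees. The exact values take $O(n^3)$ operations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Models of the Mallows type \cite{mallows,fv86,fv88,meek} give a ranking a probability that is exponential in weighted counts of its inversions. Their normalization constants are explicit products, so the likelihood of a ranking is easy to evaluate. Comparing two such models is harder, because the inversion counts of one model must be averaged under the other, and under the other they are not independent.

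The closest earlier work is by Meil\u{a} \cite{meila25}, who proved that the crossentropy of two GMMs is computable in polynomial time. Her algorithm follows every inverted pair of items through every stage and every pair of positions, which makes $\Theta(n^5)$ states in the worst case. She left open the cases of the GMM$^v$ and the RIM. We know of no later improvement. Several related calculations are known. The one-parameter Mallows model has closed form pairwise marginals \cite{mallows}. The dynamic program of \cite{kenig} gives the pairwise marginals of a GMM$^v$ in polynomial time, which implies a polynomial bound for the crossentropy of two such models. Marginals of tree-structured models are studied in \cite{huang,wagner}.

Here we bring the cost down to nearly $n^2$, for all of these families at once (Theorem \ref{thm:main}). We also give an exact $O(n^3)$ algorithm, which is dynamic programming of the kind just mentioned. The main contribution is the step below the cubic size of its tables. We show that the transition kernel of $t$ consecutive stages is concentrated on a window of width about $\sqrt t$, and that it is analytic in the starting position on the same scale, whatever the parameters. Locally, $t$ stages therefore act like a few convolutions.

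The design of the algorithm borrows from numerical analysis. Using the fast Fourier transform (FFT) inside a domain and recursion near its boundary is the method of \cite{ahmad} for stencils that do not vary in space; ours vary in both space and time. Compressing evolution operators and composing them by doubling is the approach of \cite{dy09,dy11}. For trees we use heavy paths \cite{sleator}.

Section \ref{sec:bg} defines the models. Section \ref{sec:xent} expresses the crossentropy through one matrix $W$ and states the main theorem. Section \ref{sec:chain} contains the fast algorithm, for a Markov chain that underlies all the models, and Section \ref{sec:W} applies it to prove the theorem. Section \ref{sec:exe} gives an example and shows that the result does not extend to R\'enyi divergences. Section \ref{sec:discussion} discusses what remains open.

\section{Background}
\label{sec:bg}

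\subsection{The Inversion Matrix $Q$}
A permutation of the items $1,\ldots,n$ is a list $\pi=[\pi_1,\ldots,\pi_n]$, and $\pi^{-1}(a)$ is the rank of item $a$. We write $a\prec_\pi b$ when $a$ is listed before $b$. The {\em inversion matrix} has entries $Q_{ab}(\pi)=1_{[a\prec_\pi b]}$. The Kendall distance $d_K(\pi,\sigma)$ is the number of pairs that $\pi$ and $\sigma$ order differently.

For $\theta>0$ and complex $x$, let $[x]_\theta=(1-\theta^x)/(1-\theta)$, with $[x]_1=x$. The Gaussian binomial coefficient is $\qbin{k}{m}_\theta=\prod_{i=1}^m[k-m+i]_\theta/[i]_\theta$ for $0\le m\le k$, and is $0$ for other $m$.

\subsection{Generalized Mallows Models (GMM)}
A GMM has a central permutation $\sigma$ and parameters $\theta_1,\ldots,\theta_{n-1}>0$. It generates $\pi$ by deleting items from the list $\sigma$. Before stage $r$ the list has length $k=n-r+1$. One draws $s_r\in\{0,\ldots,k-1\}$ with probability $\theta_r^{s_r}/[k]_{\theta_r}$, deletes the item in position $s_r+1$, and calls it $\pi_r$. The deleted position is thus at most $i$ with probability $[i]_{\theta_r}/[k]_{\theta_r}$, and
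\begin{equation}\label{eq:gmm}
P(\pi)=\prod_{r=1}^{n-1}\frac{\theta_r^{s_r(\pi|\sigma)}}{[n-r+1]_{\theta_r}},
\qquad s_r(\pi|\sigma)=\sum_{b\prec_\sigma\pi_r}Q_{\pi_rb}(\pi).
\end{equation}
When all $\theta_r$ equal $\theta$ this is the Mallows model, $P(\pi)\propto\theta^{d_K(\pi,\sigma)}$.

\subsection{Recursive Inversion Models (RIM)}
\label{sec:bg-rim}
A RIM \cite{meek,wagner} is given by a binary tree whose leaves are the items. We identify a node with its set of leaves. An internal node $v$ has a left child $L_v$ of size $m_v$, a right child $R_v$ of size $l_v$, and a parameter $\theta_v>0$. The model is
\begin{equation}\label{eq:rim}
P(\pi)=\prod_v\frac{\theta_v^{\inv_v(\pi)}}{\qbin{m_v+l_v}{m_v}_{\theta_v}},
\qquad \inv_v(\pi)=\sum_{a\in R_v}\sum_{b\in L_v}Q_{ab}(\pi).
\end{equation}
The GMM$^v$ of \cite{fv86} is the RIM in which every left child is a leaf, so everything we prove for RIMs covers it.

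Let $\pi|_v$ be the restriction of $\pi$ to $v$. The {\em interleaving} $J_v$ is the set of ranks that the items of $L_v$ have in $\pi|_v$. Permutations are in bijection with collections $(J_v)_v$, and $\inv_v=\sum_{i\in J_v}i-m_v(m_v+1)/2$. Hence the interleavings are independent, and $J_v$ has probability proportional to $\theta_v^{\sum_{i\in J_v}i}$.

Exchanging the children of $v$ and replacing $\theta_v$ by $1/\theta_v$ does not change $P$. We therefore assume $m_v\le l_v$ throughout. Each item then belongs to at most $\log_2n$ left children. Also, each pair of items is separated at exactly one node. This gives
\begin{equation}\label{eq:treesums}
\sum_vm_v\le n\log_2n,\qquad \sum_vm_vl_v=\binom n2 .
\end{equation}

\subsection{Entropy, KL-divergence and the cost model}
The crossentropy of a sampling distribution $P$ and a model $P'$ is $\xent(P\|P')=\expe_P[-\ln P']$. The entropy is $H(P)=\xent(P\|P)$, and the Kullback-Leibler divergence is $\KL(P\|P')=\xent(P\|P')-H(P)$.

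We count operations on real numbers. An arithmetic operation, a comparison, or an evaluation of $\exp$, $\ln$ or $\cos$ costs one unit. Throughout, $0<\epsilon<1/2$, and $\tO(\cdot)$ hides a fixed power of $\ln(n/\epsilon)$, or of $\ln(N/\epsilon)$ in Section \ref{sec:chain}. All implied constants are absolute.

\section{Crossentropy in nearly quadratic time}
\label{sec:xent}

\subsection{Crossentropy as a function of a weighted inversion matrix}
Given a sampling distribution $P$ and rank weights $\gamma(1),\ldots,\gamma(n)$, define
\begin{equation}
W_{ab}=\expe_P\left[\gamma(\pi^{-1}(a))\,Q_{ab}(\pi)\right],
\qquad \langle C,W\rangle=\sum_{a,b}C_{ab}W_{ab}.
\end{equation}

\begin{prop}[Crossentropy as an inner product]\label{prop:xent}
Let $P'$ be a GMM or a RIM, and let $Z'$ be the product of the denominators in \eqref{eq:gmm} or \eqref{eq:rim}. Then
\[
\xent(P\|P')=\ln Z'+\langle C,W\rangle .
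\]
If $P'$ is a GMM, then $C_{ab}=Q_{ba}(\sigma)$, $\gamma(r)=-\ln\theta_r$ for $r<n$, and $\gamma(n)=0$. If $P'$ is a RIM, then $\gamma\equiv1$, $C_{ab}=-\ln\theta_v$ for $a\in R_v$ and $b\in L_v$, and the other entries of $C$ are $0$.
\end{prop}

\noindent{\bf Proof} In both cases, taking logarithms gives
\[
-\ln P'(\pi)=\ln Z'+\sum_{a,b}C_{ab}\,\gamma(\pi^{-1}(a))\,Q_{ab}(\pi).
\]
Now take the expectation under $P$.\proofend

\begin{theorem}[Main result]\label{thm:main}
Let $P$ be a GMM or a RIM on $n$ items, with any positive parameters. Let the entries of $C$ and $\gamma$ lie in $[-1,1]$. Then $\langle C,W\rangle$ can be computed deterministically
\begin{itemize}
\item[(i)] exactly, with $O(n^3)$ operations;
\item[(ii)] within $\epsilon$, with $\tO(n^2)$ operations.
\end{itemize}
Consequently, let $P'$ be any GMM or RIM on the same items, whose parameters satisfy $|\ln\theta|\le B$, where $B\ge1$. Then $\xent(P\|P')$ and $\KL(P\|P')$ can be computed exactly with $O(n^3)$ operations, and within $\epsilon$ with $O(n^2\ln^{O(1)}(nB/\epsilon))$ operations.
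\end{theorem}

Parts (i) and (ii) are proved in Sections \ref{sec:chain} and \ref{sec:W}. The statement about $\xent$ follows from them and Proposition \ref{prop:xent}, after dividing $C$ or $\gamma$ by $B$. For $\KL$ we also need the entropy, which is given next.

The exponent $2$ in (ii) cannot be lowered. For uniform $P$ and $\gamma\equiv1$, changing an off-diagonal entry of $C$ from $-1$ to $1$ changes the answer by $1$, so every such entry must be read.

\subsection{Entropy and KL divergence}
Let $\nu_k(\theta)=\theta\frac{\partial}{\partial\theta}\ln[k]_\theta$ and $H_k(\theta)=\ln[k]_\theta-\nu_k(\theta)\ln\theta$. These are the mean and the entropy of the geometric distribution on $\{0,\ldots,k-1\}$, and each costs $O(1)$ operations. The stages of a GMM are independent, so its entropy is $\sum_rH_{n-r+1}(\theta_r)$, as observed in \cite{meila25}.

\begin{prop}[Entropy of a RIM]\label{prop:entropy}
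The entropy of a RIM is
\[
H(P)=\sum_v\sum_{i=1}^{m_v}\left[H_{l_v+i}(\theta_v)-H_i(\theta_v)\right],
\]
and can be computed with $O(n\ln n)$ operations.
\end{prop}

\noindent{\bf Proof} The normalization constant at $v$ is $Z_v(\theta)=\prod_{i=1}^{m_v}[l_v+i]_\theta/[i]_\theta$. Differentiating $\ln Z_v$ gives
\begin{equation}\label{eq:meaninv}
\expe_P[\inv_v]=\sum_{i=1}^{m_v}\left[\nu_{l_v+i}(\theta_v)-\nu_i(\theta_v)\right].
\end{equation}
Substitute this in $H(P)=\sum_v(\ln Z_v(\theta_v)-\expe_P[\inv_v]\ln\theta_v)$. The number of terms is bounded by \eqref{eq:treesums}.\proofend

\section{Calculation of expected rewards in the cut chain}
\label{sec:chain}

\subsection{The cut chain}
Place $d\in\{1,2\}$ cuts in a list of length $k$, after positions $y_1\le\ldots\le y_d$, and watch them move as items are deleted. We define this process by formulas that also make sense for $y\in{\mathbb C}^d$. Put $y_0=0$ and $y_{d+1}=k$. The {\em gaps} are $x_c=y_c-y_{c-1}$ for $c=1,\ldots,d+1$, and the {\em depth} of $y$ is $\min_c\re x_c$. The depth is $2$-Lipschitz in the norm $\|\cdot\|_\infty$. A {\em state} is a point of ${\mathbb Z}^d$ with nonnegative depth.

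Let $N$ be a power of two and let the initial length be $k_0\le N$. Each of the times $1,\ldots,N$ is either {\em idle} or {\em active}, and at most $k_0$ of them are active. Nothing happens at an idle time. Each active time has its own parameter $\alpha>0$. With $k$ the current length and $F(x)=[x]_\alpha/[k]_\alpha$, gap $c$ is chosen with weight
\begin{equation}\label{eq:pc}
p_c(y)=F(y_c)-F(y_{c-1})=\alpha^{y_{c-1}}\,[x_c]_\alpha/[k]_\alpha .
\end{equation}
Then $y_c,\ldots,y_d$ and $k$ decrease by one. Thus gap $c$ decreases by one and the other gaps are unchanged. Note that $\sum_cp_c(y)=1$ for all $y$.

Let $I$ be a dyadic interval of times. We always write $t=|I|$, and for $t>1$ we call its first and second halves $I'$ and $I''$. Let $D_I(y)$ be the depth of $y$ for the length that the list has at the start of $I$. A {\em path} is a sequence of choices of gaps at the active times of $I$. It moves a starting point $y$ to $y-u$, where the {\em displacement} $u$ depends only on the path. Let ${\cal U}_I\subseteq\{0,\ldots,t\}^d$ be the set of displacements. A path never increases the depth, and decreases it by at most $t$.

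The weight of a path is the product of its factors \eqref{eq:pc}, and is an entire function of $y$. Let $K_I(y,u)$ be the total weight of the paths with displacement $u$, and let
\[
(T_If)(y)=\sum_uK_I(y,u)f(y-u),\qquad\text{so that } T_I=T_{I'}T_{I''}.
\]
The weights form a probability distribution if $y$ is real and $D_I(y)\ge t$. They also do so if $y$ is a state. In that case paths of nonzero weight visit only states, because $[0]_\alpha=0$.

Each dyadic interval pays a {\em reward} $h_I(y,u)$, possibly zero, where $y$ is the position at the start of $I$ and $u$ is the displacement during $I$. Let $g_I(y)=\sum_uK_I(y,u)h_I(y,u)$. The expected total reward of the $2t-1$ dyadic subintervals of $I$ is the function $V_I$ given by
\begin{equation}\label{eq:V}
V_I=g_I\quad(t=1),\qquad V_I=g_I+V_{I'}+T_{I'}V_{I''}\quad(t>1).
\end{equation}
We make two assumptions.
\begin{itemize}
\item[(R1)] $h_I(y,u)$ is affine in $y$ and costs $O(1)$ operations to evaluate. Also $|h_I(y,u)|\le1$ for $u\in{\cal U}_I$ and complex $y$ with $\|y\|_\infty\le2N$.
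\item[(R2)] The values of $g_I$ at all the states with $D_I<4t$ can be computed exactly with $\tO(N^{d-1}t)$ operations.
\end{itemize}
There are $O(N^{d-1}t)$ states of depth less than $8t$, so (R2) is automatic when $h_I=0$ or $t=1$.

\begin{prop}[Fast expected rewards]\label{prop:chain}
Under (R1) and (R2), Algorithm \ref{alg:main} computes $V_{\{1,\ldots,N\}}$ at all states, each value within $\epsilon$, with $\tO(N^d)$ operations.
\end{prop}

By rescaling, the same holds if the bound $1$ in (R1) is replaced by a polynomial in $N$.

\medskip
\noindent{\bf Proof idea} Stepping through the times one by one costs $N^{d+1}$ operations. Instead, at points of depth at least $4t$ we take all $t$ steps of $I$ at once. There $K_I(y,\cdot)$ can be interpolated in $y$ on cubes of side at least $\sqrt t/3$, and almost all its mass lies in a box of side $\tO(\sqrt t)$. Applying it on a cube is then a matter of a few FFTs, and so is building it from $K_{I'}$ and $K_{I''}$. The remaining states form a strip that the chain cannot leave. On this strip we recurse, with half the time and half the width.

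\subsection{Two properties of the kernel}

\begin{lemma}[Analyticity]\label{lem:analytic}
Let $z\in{\mathbb C}^d$ have $D=D_I(z)\ge3t$ and $\|\im z\|_\infty\le D/(9\sqrt t)$. Then $\|K_I(z,\cdot)\|_1\le2$ and $|V_I(z)|\le4t$.
\end{lemma}

\noindent{\bf Proof} Write $\alpha=e^{-2\beta}$. For $\beta\ne0$ we have $[x]_\alpha=e^{-\beta(x-1)}\sinh(\beta x)/\sinh\beta$. For $x=a+ib$ with $a>0$,
\[
|\sinh\beta x|^2=\sinh^2\beta a+\sin^2\beta b\le(1+b^2/a^2)\sinh^2\beta a ,
\]
because $|\sin\beta b|\le|\beta b|$ and $|\sinh\beta a|\ge|\beta a|$. Therefore, whenever $\re x_c>0$,
\begin{equation}\label{eq:keyineq}
|p_c(y)|\le p_c(\re y)\left(1+(\im x_c/\re x_c)^2\right)^{1/2}.
\end{equation}
For $\alpha=1$ this holds with equality.

Along a path from $z$, every gap has real part at least $D-t\ge2D/3$, and imaginary part at most $2D/(9\sqrt t)$ in absolute value. By \eqref{eq:keyineq}, the modulus of the weight of the path is at most $(1+1/(9t))^{t/2}<2$ times its weight from $\re z$. The weights from $\re z$ sum to $1$, which proves the first bound. Since $\sum_cp_c=1$ identically, $V_I(z)$ is the sum over all paths of the weight times the total reward. The points visited have norm at most $2N$, so the total reward has modulus at most $2t$ by (R1). This proves the second bound.\proofend

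\begin{lemma}[Concentration]\label{lem:conc}
Let $y$ be real with $D_I(y)\ge t$, let $U\sim K_I(y,\cdot)$, and let $M\ge5$. Then $\Pr[\,\|U-\expe U\|_\infty>\sqrt{tM}\,]\le2^{-M}$.
\end{lemma}

\noindent{\bf Proof} Give each active time an independent variable $\omega$, uniform on $(0,1)$. By \eqref{eq:pc}, the chain is obtained by applying the map $x\mapsto x-1_{[\omega\le F(x)]}$ to every coordinate. The function $F$ is increasing. So this map sends two points at distance $0$ or $1$ to two points at distance $0$ or $1$. Changing one of the variables $\omega$ moves a coordinate by $0$ or $1$ at that time, and hence by $0$ or $1$ at the end of $I$. McDiarmid's inequality \cite{mcdiarmid} says that a function of at most $t$ independent variables with this property deviates from its mean by more than $\lambda$ with probability at most $2e^{-2\lambda^2/t}$. A union bound over the coordinates gives $4e^{-2M}\le2^{-M}$.\proofend

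\subsection{The algorithm}

\begin{algorithm}[t]
\caption{\label{alg:main}Expected rewards in the cut chain}
\begin{algorithmic}[1]
\State {\bf Input} schedule of parameters $\alpha$, rewards $h_I$, accuracy $\epsilon$
\For{each dyadic $I$, in order of increasing length, and each node $\xi$ of $I$}
  \State compute $\hat K_I(\xi,\cdot)$ and $\hat V_I(\xi)$, directly if $t=1$, else by \eqref{eq:Kstar}--\eqref{eq:Vhat}
\EndFor
\State {\bf Output} {\sc Advance}$(\{1,\ldots,N\},0)$
\Statex
\Function{Advance}{$I,f$} \Comment{approximates $V_I+T_If$ where $D_I<8t$}
  \If{$t=1$}
    \State \Return $g_I+T_If$
  \EndIf
  \State $f'\gets$ {\sc Advance}$(I'',f)$
  \State $f''\gets$ {\sc Advance}$(I',f')$
  \State $\mathrm{out}(y)\gets g_I(y)+f''(y)$ for the states with $D_I(y)<4t$
  \State $\mathrm{out}(y)\gets\tilde V_I(y)+\sum_u\tilde K_I(y,u)f(y-u)$ for the states with $4t\le D_I(y)<8t$
  \State \Return $\mathrm{out}$
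\EndFunction
\end{algorithmic}
\end{algorithm}

\noindent{\bf Proof of Proposition \ref{prop:chain}} For an integer $M\ge5$ put
\[
\eta=2^{-M},\qquad\delta_t=(7M)^{1+\log_2t}\,\eta .
\]
We can choose $M=O(\ln^2(N/\epsilon))$ so that $\delta_N\le\epsilon/(100N^2)$, and we do so.

\paragraph{Cubes} Call a real point $y$ {\em deep} for $I$ if $D_I(y)\ge4t$. For $j\ge0$ let $\Delta_j=2^{j+2}t$. The deep points split into $O(\ln N)$ layers $\{\Delta_j\le D_I<2\Delta_j\}$. Cover layer $j$ by those cubes of the grid of side $\rho_j=\Delta_j/(12\sqrt t)$ that meet it. Note that $\rho_j\ge\sqrt t/3$. Assign each deep point to one cube of its own layer that contains it.

The cubes of layer $j$ lie in the set $\{3\Delta_j/4\le D_I\le3\Delta_j\}$, which has volume $O(N^{d-1}\Delta_j)$. Their number is therefore $O(N^{d-1}\Delta_j^{1-d}t^{d/2})$. Since $\Delta_j\ge t$, the total number of cubes of $I$ is
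\begin{equation}\label{eq:ncubes}
\tO(N^{d-1}t^{1-d/2}).
\end{equation}

\paragraph{Interpolation} In each cube take as {\em nodes} the tensor grid of $(M+1)^d$ Chebyshev points, and let $\Lambda_\xi$ be the Lagrange polynomial of node $\xi$. The Lebesgue constant of $M+1$ Chebyshev points is at most $1+\frac2\pi\ln(M+1)$ \cite[Theorem 15.2]{trefethen}. Since $d\le2$ and $M\ge5$, it follows that $\sum_\xi|\Lambda_\xi(y)|\le M$ on the cube.

Let $y^\circ$ be the center of a cube of layer $j$, and let $z\in{\mathbb C}^d$ satisfy $\|z-y^\circ\|_\infty\le\rho_j$. Then $D_I(z)\ge\Delta_j-3\rho_j\ge3\Delta_j/4\ge3t$, and $\|\im z\|_\infty\le\rho_j\le D_I(z)/(9\sqrt t)$. So Lemma \ref{lem:analytic} holds on this polydisc.

Suppose an entire function $\psi$, scalar or vector valued, has norm at most $\beta$ on the polydisc. For $y$ in the cube, $\psi(y^\circ+w(y-y^\circ))$ has norm at most $\beta$ for all complex $|w|\le2$. By Cauchy's estimate, the Taylor polynomial of $\psi$ at $y^\circ$ of total degree $M$ has error at most $\beta\eta$ on the cube. Interpolation reproduces this polynomial, so it has error at most $(1+M)\beta\eta$ for $\psi$. Thus, with exact values at the nodes, the interpolation error is at most
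\begin{equation}\label{eq:interp}
3M\eta\ \text{ for $K_I(y,\cdot)$ in the $1$-norm},\qquad 2t\cdot3M\eta\ \text{ for }V_I(y).
\end{equation}

For each node $\xi$ of $I$ the algorithm stores a number $\hat V_I(\xi)$ and an array $\hat K_I(\xi,\cdot)$. The array is supported on the intersection of ${\cal U}_I$ with a box of side $O(\sqrt{tM})$. For deep $y$ we set
\[
\tilde K_I(y,\cdot)=\sum_\xi\Lambda_\xi(y)\hat K_I(\xi,\cdot),\qquad
\tilde V_I(y)=\sum_\xi\Lambda_\xi(y)\hat V_I(\xi),
\]
where $\xi$ runs over the nodes of the cube assigned to $y$. We prove by induction on $t$ that, for all deep $y$,
\begin{equation}\label{eq:invariant}
\|\tilde K_I(y,\cdot)-K_I(y,\cdot)\|_1\le\delta_t,\qquad|\tilde V_I(y)-V_I(y)|\le2t\,\delta_t .
\end{equation}

\paragraph{Initialization} For $t=1$ the node values are computed exactly, in $O(1)$ operations each. Then \eqref{eq:invariant} follows from \eqref{eq:interp}.

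\paragraph{Recursion} Let $t>1$, let $\delta=\delta_{t/2}$, and let $\xi$ be a node of $I$. Since $D_I(\xi)\ge3t$, the point $\xi$ is deep for $I'$, and $\xi-u'$ is deep for $I''$ for every $u'\in{\cal U}_{I'}$. Compute
\begin{equation}\label{eq:Kstar}
K^*(u)=\sum_{u'}\tilde K_{I'}(\xi,u')\,\tilde K_{I''}(\xi-u',u-u').
\end{equation}
This array is supported on ${\cal U}_I$. The same formula with exact kernels gives $K_I(\xi,u)$, and the exact kernels are probability distributions. Hence $\|K^*-K_I(\xi,\cdot)\|_1\le(1+\delta)\delta+\delta\le3\delta$. Let $u^*$ maximize $K^*$, and set
\begin{align}
\hat K_I(\xi,u)&=K^*(u)\,1_{[\|u-u^*\|_\infty\le2\sqrt{tM}]},\\
\hat V_I(\xi)&=\sum_u\hat K_I(\xi,u)h_I(\xi,u)+\tilde V_{I'}(\xi)+\sum_{u'}\tilde K_{I'}(\xi,u')\tilde V_{I''}(\xi-u').\label{eq:Vhat}
\end{align}

Some displacement has probability at least $(t+1)^{-2}$, so $K_I(\xi,u^*)\ge(t+1)^{-2}-6\delta>\eta$. By Lemma \ref{lem:conc}, $u^*$ is within $\sqrt{tM}$ of the mean displacement. By the same lemma, $K_I(\xi,\cdot)$ has mass at most $\eta$ outside the box that we keep. So $\hat K_I(\xi,\cdot)$ has error at most $3\delta+\eta\le4\delta$.

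Now compare \eqref{eq:Vhat} with \eqref{eq:V}, and use that $|V_{I''}|\le t$ at points that are deep for $I''$. The three terms have errors at most $4\delta$, $t\delta$ and $(1+\delta)t\delta+t\delta$. Their sum is at most $2t\cdot4\delta$. Interpolation multiplies the errors at the nodes by at most $M$ and adds \eqref{eq:interp}. Since $4M\delta+3M\eta\le7M\delta=\delta_t$, we obtain \eqref{eq:invariant}.

\paragraph{Cost of the recursion} The array $\tilde K_{I'}(\xi,\cdot)$ is a combination of $(M+1)^d$ stored arrays. Let $\kappa$ be one of them. As $u'$ runs over its support, the points $\xi-u'$ lie in a box of side $O(\sqrt{tM})$. They are assigned to only $\tO(1)$ cubes of $I''$, because these cubes come from $O(\ln N)$ grids of side $\Omega(\sqrt t)$. For each such cube and each of its nodes $\zeta$, the contribution to \eqref{eq:Kstar} is a multiple of the convolution of $\hat K_{I''}(\zeta,\cdot)$ with
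\[
u'\mapsto\kappa(u')\,\Lambda_\zeta(\xi-u')\,1_{[\xi-u'\text{ is assigned to this cube}]}.
\]
Each convolution costs $\tO(t^{d/2})$ operations by FFT, and there are $\tO(1)$ of them. We add the results by sorting their entries by index. The sums in \eqref{eq:Vhat} have $\tO(t^{d/2})$ terms. So each node costs $\tO(t^{d/2})$ operations, and by \eqref{eq:ncubes} the interval $I$ costs $\tO(N^{d-1}t)$.

\paragraph{The function {\sc Advance}} The input $f$ is a table on the states of depth less than $8t$ at the end of $I$. The depth never increases, so this table determines $V_I+T_If$ on the states with $D_I<8t$. The states with $D_I<4t$ are exactly those covered by the call for $I'$. On them the function uses the identity
\[
V_I+T_If=g_I+V_{I'}+T_{I'}(V_{I''}+T_{I''}f).
\]
The other states are deep. The first call has $t=N$, so it covers all states.

Let $f^*$ be the table that the call for $I$ would receive if $\tilde K$ and $\tilde V$ were exact. It is the expected total reward of a set of distinct dyadic intervals, so $|f^*|\le2N$. Put $\tau=5N\delta_N$. We claim that if $\|f-f^*\|_\infty\le e$ and $e+(2t-1)\tau\le1$, then the output is within $e+(2t-1)\tau$ of $V_I+T_If^*$. For $t=1$ this holds because $T_I$ is an average. Let $t>1$. On the states with $D_I<4t$, two applications of the induction hypothesis bound the error by $e+2(t-1)\tau$. On the deep states, \eqref{eq:invariant} bounds it by $2t\delta_t+\delta_t\|f\|_\infty+e\le e+\tau$. This proves the claim. The first call has $e=0$, so the final error is at most $10N^2\delta_N\le\epsilon$.

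The deep states of a call all lie in layer $0$, whose cubes have side $\sqrt t/3$. For one cube and one node $\xi$, the sums $\sum_u\hat K_I(\xi,u)f(y-u)$ at all the integer points $y$ of the cube are given by one convolution, with a box of $f$ of side $O(\sqrt{tM})$. Here $f$ is extended by zero. By \eqref{eq:ncubes} and (R2), the call costs $\tO(N^{d-1}t)$ operations, not counting its two subcalls.

Each dyadic interval is called once. There are $N/t$ intervals of length $t$, and $1+\log_2N$ lengths. The total cost is therefore $\tO(N^d)$.\proofend

\section{Calculation of $\langle C,W\rangle$}
\label{sec:W}

\subsection{The sampling distribution is a GMM}

\noindent{\bf Proof of Theorem \ref{thm:main} for a GMM} Relabel the items so that $P$ has central permutation $\idperm$, and call its parameters $\alpha_r$. Let $\phi_r(i)$ be the number of items among $1,\ldots,i$ that remain before stage $r$. For $0\le i\le j\le n$, the pair $(\phi_r(i),\phi_r(j))$ is the cut chain with $d=2$ started at $(i,j)$. Its displacement at stage $r$ is $u=(1_{[\pi_r\le i]},1_{[\pi_r\le j]})$. We append idle times so that $n\le N<2n$.

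Give stage $r$ the reward $h_{\{r\}}(y,u)=\gamma(r)y_2u_1$, and give all other intervals reward zero. The expected total reward is
\[
V(i,j)=\sum_{r=1}^{n-1}\gamma(r)\,\expe_P\left[1_{[\pi_r\le i]}\,\phi_r(j)\right].
\]
The difference $\phi_r(b)-\phi_r(b-1)$ is the indicator that $b$ remains before stage $r$. Hence, for $a<b$,
\begin{multline*}
V(a,b)-V(a-1,b)-V(a,b-1)+V(a-1,b-1)\\
=\sum_r\gamma(r)\Pr[\pi_r=a,\ a\prec_\pi b]=W_{ab}.
\end{multline*}
All four arguments are states. In the same way, the reward $\gamma(r)y_1u_2$ gives $W_{ba}$. After division by $2N$, these rewards satisfy (R1) and (R2). So two uses of Proposition \ref{prop:chain} give every entry of $W$ within $\epsilon/n^2$, which proves (ii). For (i), compute $V$ backwards one stage at a time. There are $n-1$ stages and $O(n^2)$ states, each with at most three transitions.\proofend

The algorithm of \cite{meila25} outputs certain averaged matrices, which our proof does not need. They have $\Theta(n^3)$ entries in all, and can be obtained at constant cost per entry.

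\begin{prop}[The averaged blocks]
Let $Q$ be an $n\times n$ matrix with zero diagonal. Let $\qbar_r$ be the expectation, under the GMM above, of the principal block of $Q$ on the items that remain before stage $r$. All the $\qbar_r$ can be computed exactly with $O(n^3)$ operations.
\end{prop}

\noindent{\bf Proof} We have $\qbar_1=Q$. Let $F(i)=[i]_{\alpha_r}/[n-r+1]_{\alpha_r}$. The position deleted at stage $r$ is independent of the current list. New position $i$ is old position $i+1$ if the deleted position is at most $i$, and is old position $i$ otherwise. So for $i<j$,
\begin{multline*}
\qbar_{r+1}(i,j)=F(i)\,\qbar_r(i+1,j+1)\\
+(F(j)-F(i))\,\qbar_r(i,j+1)+(1-F(j))\,\qbar_r(i,j).
\end{multline*}
The transposed matrices satisfy the same recursion.\proofend

\subsection{The sampling distribution is a RIM}
For a node $v$, let $A_v(a,i)$ be the probability that item $a\in v$ has rank $i$ in $\pi|_v$. The matrix $A_v$ is doubly stochastic. Let $X,Y$ be the children of $v$, in either order. Let $\mu_X(i,j)$ be the probability that exactly $j$ items of $Y$ precede the $i$-th item of $\pi|_X$. We drop the subscript $v$ from $\theta,m,l$. Splitting the interleaving at that item gives
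\begin{equation}\label{eq:mu}
\mu_{L_v}(i,j)=\theta^{j(m-i+1)}\qbin{i-1+j}{j}_\theta\qbin{m-i+l-j}{l-j}_\theta\Big/\qbin{m+l}{m}_\theta .
\end{equation}
The formula for $R_v$ has $m$ and $l$ exchanged, and $1/\theta$ in place of $\theta$.

\begin{prop}[Matrix expression for $W$]\label{prop:blocks}
Set $\gamma_v=\gamma$ at the root, and going down the tree set
\[
\gamma_X(i)=\sum_{j'=0}^{|Y|}\mu_X(i,j')\gamma_v(i+j'),\qquad
G_{XY}(i,j)=\sum_{j'=0}^{j-1}\mu_X(i,j')\gamma_v(i+j').
\]
Then the block of $W$ with rows $X$ and columns $Y$ is $A_XG_{XY}A_Y^T$. The matrices $G_{XY}$ have entries in $[-1,1]$, and all of them can be computed with $O(n^2)$ operations.
\end{prop}

\noindent{\bf Proof} The rank in $\pi$ of the $i$-th item of $\pi|_v$ depends only on the interleavings strictly above $v$. By induction from the root, $\gamma_v(i)$ is the expectation of $\gamma$ at this rank. The orders $\pi|_X$ and $\pi|_Y$, the set $J_v$, and the interleavings above $v$ are independent. Condition on $a$ having rank $i$ in $\pi|_X$ and $b$ having rank $j$ in $\pi|_Y$. If $j'$ items of $Y$ precede $a$, then $a$ has rank $i+j'$ in $\pi|_v$, and $a\prec_\pi b$ exactly when $j'<j$. This gives the formula and the bound on the entries. With tables of the products $[1]_\theta\cdots[i]_\theta$ and prefix sums, node $v$ costs $O(m_vl_v)$ operations. Now use \eqref{eq:treesums}.\proofend

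\begin{prop}[Fast products with $A_v$]\label{prop:matvec}
For $c\in[-1,1]^v$, all entries of $A_v^Tc$ can be computed within $\epsilon$ with $\tO(|v|)$ operations.
\end{prop}

\noindent{\bf Proof idea} Place one cut in $\pi|_v$ and walk down the right children. Discarding a left child of size $m$ moves the cut as $m$ steps of the cut chain would.

\medskip
\noindent{\bf Proof} Let $\Phi_v(y)$ be the expected sum of $c_a$ over the first $y$ items of $\pi|_v$. Then $(A_v^Tc)(i)=\Phi_v(i)-\Phi_v(i-1)$, so it suffices to compute $\Phi_v$. Let $U=|J_v\cap\{1,\ldots,y\}|$. By independence,
\begin{equation}\label{eq:Phi}
\Phi_v(y)=\expe\left[\Phi_{L_v}(U)+\Phi_{R_v}(y-U)\right].
\end{equation}

Run $m$ GMM stages with the common parameter $\theta$ on the list $1,\ldots,m+l$. They delete the sequence $a_1,\ldots,a_m$ with probability proportional to
\[
\theta^{\sum_ia_i-|\{(i',i):\ i'<i,\ a_{i'}<a_i\}|}.
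\]
Summing over the orderings of a set gives $\theta^{\sum_ia_i}$ times a factor that does not depend on the set. So the deleted set has the law of $J_v$. It follows that $U$ has the law of the displacement of the cut chain with $d=1$ in these $m$ steps.

\paragraph{The schedule} Let $v_1=v$ and $v_{i+1}=R_{v_i}$, ending at a leaf $v_p=\{a\}$. For $i=1,\ldots,p-1$ in turn, let $I_i$ be the first dyadic interval after the previous ones whose length is the least power of two that is at least $m_{v_i}$. Make $m_{v_i}$ of its times active, with parameter $\theta_{v_i}$, and give it the reward $h_{I_i}(y,u)=\Phi_{L_{v_i}}(u)$. Add a last active time, at which the list has length $1$, with parameter $1$ and reward $c_au$. All other times are idle and all other rewards are zero.

The interval $I_i$ and the times skipped just before it number fewer than $4m_{v_i}$ in all, so we can take $|v|\le N<8|v|$. By \eqref{eq:Phi}, the expected total reward is $\Phi_v$. The rewards are tables bounded by $|v|$, so (R1) holds after rescaling.

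\paragraph{Assumption (R2)} Consider $I=I_i$, with reward $h(u)$, and let $\theta,m,l$ refer to $v_i$. Splitting the interleaving after position $y$ gives
\[
K_I(y,u)=\theta^{(y-u)(m-u)}\qbin{y}{u}_\theta\qbin{m+l-y}{m-u}_\theta\Big/\qbin{m+l}{m}_\theta .
\]
Use $2u(y-u)=y^2-u^2-(y-u)^2$ and regroup the factors of the binomials. Up to a positive factor that does not depend on $u$, the right side is $b(u)b'(y-u)$, where
\[
b(u)=\theta^{u^2/2}\qbin mu_\theta,\qquad b'(j)=\theta^{jm+j^2/2}\qbin lj_\theta .
\]
Thus $g_I=((bh)*b')/(b*b')$, where $*$ is convolution. The states with $D_I<4t$ are covered by two intervals of length $4t$. For each of them we need $b'$ only on an interval of length $O(t)$, and only up to a constant factor. Ratios of consecutive nonzero values of $b$ and of $b'$ cost $O(1)$ operations. So four convolutions of length $O(t)$ suffice, and (R2) holds.

\paragraph{Recursion} The tables $\Phi_{L_{v_i}}$ are computed first, by the same method. Errors in these tables change the expected total reward by at most the sum of their sup norms. In all, Proposition \ref{prop:chain} is used once for $v$ and once for each left child below $v$, that is, $|v|$ times. We run each with accuracy $\epsilon/(2|v|)$, so $\Phi_v$ has error at most $\epsilon/2$. By \eqref{eq:treesums}, applied to the subtree of $v$, the sizes of these nodes sum to at most $|v|(1+\log_2|v|)$.\proofend

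\noindent{\bf Proof of Theorem \ref{thm:main} for a RIM} Let $C_{XY}$ be the block of $C$ with rows $X$ and columns $Y$. By Proposition \ref{prop:blocks},
\begin{equation}\label{eq:final}
\langle C,W\rangle=\sum_{(X,Y)}\left\langle A_X^TC_{XY}A_Y,\ G_{XY}\right\rangle ,
\end{equation}
where the sum is over ordered pairs of siblings.

For (ii), apply Proposition \ref{prop:matvec} at $X$ to the $|Y|$ columns of $C_{XY}$, and then at $Y$ to the $|X|$ rows of the result, each time with accuracy $\epsilon'=\epsilon/(2n^2)$. These rows are bounded by $2$, and we rescale them accordingly. Since $A_Y$ is doubly stochastic, it does not enlarge the errors of the first step. So each entry of $A_X^TC_{XY}A_Y$ has error at most $2\epsilon'$, and \eqref{eq:final} has error at most $\epsilon$. The cost is $\tO(|X||Y|)$ per pair, and $\tO(n^2)$ in all by \eqref{eq:treesums}.

For (i), compute the matrices $A_v$ from the leaves up, using
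\[
A_v(a,r)=\sum_{j=0}^{|Y|}A_X(a,r-j)\,\mu_X(r-j,j)\qquad(a\in X),
\]
where terms with indices out of range are zero. This step and the matrix products in \eqref{eq:final} cost $O(n\,m_vl_v)$ operations at node $v$, and $O(n^3)$ in all.\proofend

\begin{corollary}[All expected sufficient statistics]
Let $P$ be a GMM or a RIM and let $\sigma$ be a permutation. With $\tO(n^2)$ operations one can compute within $\epsilon$ all the pairwise marginals $\Pr[a\prec_\pi b]$, and all the expectations $\expe_P[s_r(\pi|\sigma)]$.
\end{corollary}

\noindent{\bf Proof} The cubes, the arrays $\hat K_I$, the rescalings and the order of the operations depend only on $P$ and $\epsilon$. So for fixed $\gamma$, the algorithm of Theorem \ref{thm:main}(ii) acts on $C$ by a fixed sequence of additions and multiplications by constants. It computes a linear form in $C$. By the transposition principle \cite[Theorem 13.20]{bcs}, running such a sequence backwards gives all the coefficients of the form, at a cost proportional to its length plus the number of inputs. Take $\gamma\equiv1$. Applying the error bound to a matrix $C$ with a single entry $1$ shows that each coefficient is within $\epsilon$ of $\Pr[a\prec_\pi b]$.

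For fixed $C$, the algorithm is linear in $\gamma$ in the same way. With $C_{ab}=Q_{ba}(\sigma)$, the coefficient of $\gamma(r)$ in $\langle C,W\rangle$ is $\expe_P[s_r(\pi|\sigma)]$.\proofend

\section{An example and a limitation}
\label{sec:exe}

\begin{example}[KL-divergence for a common tree]
Let $P$ and $P'$ be RIMs on the same tree, with parameters $\theta_v$ and $\theta'_v$. With $Z_v$ as in the proof of Proposition \ref{prop:entropy},
\[
\KL(P\|P')=\sum_v\left[\ln\frac{Z_v(\theta'_v)}{Z_v(\theta_v)}+\expe_P[\inv_v]\ln\frac{\theta_v}{\theta'_v}\right],
\]
and \eqref{eq:meaninv} evaluates this with $O(n\ln n)$ operations. Theorem \ref{thm:main} is needed only when the discrete parameters of the two models differ.
\end{example}

The KL-divergence is the limit at $\lambda=1$ of the R\'enyi divergences $\frac1{\lambda-1}\ln\sum_\pi P(\pi)^\lambda P'(\pi)^{1-\lambda}$. The other orders are hard to compute to high accuracy, even for the simplest models.

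\begin{prop}[R\'enyi divergences]
Fix a rational $\lambda>0$ with $\lambda\ne1$. It is \#P-hard to compute within $2^{-n^2}$ the R\'enyi divergence of order $\lambda$ between two Mallows models whose parameters are rationals in $(0,1)$, given in binary.
\end{prop}

\noindent{\bf Proof} Let $e(\sigma)$ be the number of $\pi$ with $d_K(\idperm,\pi)+d_K(\pi,\sigma)=d_K(\idperm,\sigma)$. This is the size of the ideal below $\sigma$ in the weak Bruhat order. Dittmer and Pak proved that computing it is \#P-complete \cite[Theorem 1.4]{dittmer}.

Write $\lambda=a/b$ with positive integers $a,b$, and let $q=2^{-a|a-b|n^2}$. Let $P$ have center $\idperm$ and parameter $2^{-b|a-b|n^2}$. Let $P'$ have parameter $2^{-abn^2}$, and center $\sigma$ if $\lambda<1$, or the reverse of $\sigma$ if $\lambda>1$. The distance from $\pi$ to the reverse of $\sigma$ is $\binom n2-d_K(\pi,\sigma)$. So in both cases $\sum_\pi P(\pi)^\lambda P'(\pi)^{1-\lambda}$ is an explicitly known multiple of
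\[
S=\sum_\pi q^{\,d_K(\idperm,\pi)+d_K(\pi,\sigma)-d_K(\idperm,\sigma)}.
\]
The exponents are nonnegative integers, so $e(\sigma)\le S\le e(\sigma)+n!\,2^{-n^2}$. The given approximation determines $\ln S$ within $O(2^{-n^2})$, and hence $S$ within $O(n!\,2^{-n^2})$. For large $n$, rounding gives $e(\sigma)$.\proofend

\section{Discussion}
\label{sec:discussion}
The GMM and the RIM both reduce to a chain of cuts moving through a shrinking list. A GMM needs two runs of the chain with two cuts, and a RIM needs many runs of the chain with one cut. Inequality \eqref{eq:keyineq} does not involve the size of $\alpha$. This is why the parameters may jump arbitrarily from one stage to the next without affecting the cost.

Our bounds count exact real operations. We have not analyzed rounding errors or optimized the logarithmic factors, and for small $n$ the cubic algorithm is the natural choice. The quadratic lower bound applies to a general matrix $C$. Two models are described by $O(n)$ numbers, so it does not exclude a subquadratic algorithm for the crossentropy itself. We do not know whether one exists, or whether the exact crossentropy of two GMMs can be found in subcubic time.

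\end{document}
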